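# The Critical Member Size of Feature-Subsampled Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature-subsampled ensemble adds up the outputs of many learners, none of which sees more than a few columns of the data matrix. Existing exact analyses fix the base learner and compute the risk. We instead determine the best risk attainable with any base learners, any number of members, and any weights that the members compute from their own data. The setting is Gaussian linear regression with $s$ nonzero coefficients of equal magnitude, for any $1\ll s\ll p$. When each member sees $m\le s$ features, the optimal risk drops from that of the zero predictor to zero at the sample size
$$n=\frac{2m\log(p/s)}{\log\frac{1+\sigma^2}{1+\sigma^2-m/s}}.$$
Above this threshold, a weighted sum of ordinary least squares fits succeeds, even when every member is too small to hold the true model. As $m$ grows, the threshold moves continuously from that of marginal screening to the information-theoretic one.

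## 1 INTRODUCTION

*Feature subsampling* is the basis of the random subspace method (Ho, 1998) and a main ingredient of random forests (Breiman, 2001). Each member of the ensemble receives a subset of the columns of the data matrix, so the members are small and can be trained separately. This paper asks how much is lost by never looking at all of the columns together.

LeJeune, Javadi, and Baraniuk (2020) showed that nothing is lost when the features and the coefficients are i.i.d. Gaussian. In that case a tuned, equally weighted average of ordinary least squares (OLS) fits attains the optimal ridge regression risk. They observed that equal weights are a poor choice for a *sparse* model, and asked which mixing schemes, adaptive or not, minimize the risk there.

Later work extended the ridge equivalence (Patil and Du, 2023; Patil and LeJeune, 2024) and computed the risk of bagged M-estimators (Koriyama et al., 2024). For sparse models, there are guarantees for exponential weighting (Rigollet and Tsybakov, 2011) and for adaptive subset sampling (Staerk et al., 2021; Liu and Zheng, 2026). Each of these results concerns a specified procedure. We optimize over all ensembles whose members work separately. Our main result, Theorem 3.4, reads as follows.

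**Theorem (informal statement).** *Suppose the model has $s$ nonzero coefficients of equal magnitude and each member sees $m\le s$ features. If*
$$\frac n2\log\frac{1+\sigma^2}{1+\sigma^2-m/s}$$
*exceeds $m\log(p/s)$ by a constant factor, then a weighted ensemble of OLS fits has vanishing risk. If it falls short by a constant factor, then no ensemble of any learners improves asymptotically on predicting zero.*

The two ends of this curve are familiar. At $m=s$ it gives the all-or-nothing threshold of the Bayes risk, established by Reeves, Xu, and Zadik (2019) under further conditions on the sparsity and the noise. At $m\ll s$ it gives the threshold of marginal screening. Sparse regression is believed to be computationally hard between these sample sizes (Gamarnik and Zadik, 2022; Bandeira et al., 2022).

Our ensembles include all polynomials of degree $m$, so the closest lower bounds come from the *low-degree* literature (Schramm and Wein, 2022). Bandeira et al. (2022) treat detection in sparse regression at degree $o(s)$. Kunisky (2024) treats testing with sums of arbitrary functions of few coordinates. For estimation in planted matrix models, sharp thresholds and exact risks are known (Montanari and Wein, 2022; Sohn and Wein, 2025; Li, 2026), most recently at all sublinear degrees (Fu et al., 2026). These results locate the edge of the hard range. Inside it, the required complexity has been described up to logarithmic factors, as in Ding et al. (2019) for sparse PCA. We know of no earlier result that gives its leading constant for regression.

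**Contributions.** **[C1]** We construct a weighted OLS ensemble whose risk vanishes above the threshold (Proposition 3.2). **[C2]** We prove that every ensemble has trivial risk below it, at every sparsity $1\ll s\ll p$ (Proposition 3.3). **[C3]** We deduce the exact member size needed at each sample size in the hard range (Corollary 3.5).

## 2 ENSEMBLES OF ARBITRARY PREDICTORS

We observe $X\in\mathbb R^{n\times p}$ and
$$y=X\beta+\sigma z,$$
where $X$ and $z$ have independent standard Gaussian entries and $\sigma>0$ is fixed. The vector $\beta$ is independent of them. Its support $T$ is a uniformly random subset of $[p]$ of size $s$, and its nonzero entries are $\pm1/\sqrt s$ with independent uniform signs. We write $\tau^2=1+\sigma^2$, and $X_S$ for the columns indexed by $S$.

An *ensemble with member size $m$* is an estimator
$$\widehat\beta^{\rm ens}=\sum_{i=1}^k f_i(X_{S_i},y),\qquad |S_i|\le m,\tag{1}$$
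where each $f_i$ takes values in $\mathbb R^p$ and has a finite second moment. The number of members $k$ and the functions $f_i$ are otherwise unrestricted. They may depend on $s$ and $\sigma$.

This definition allows a member to subsample the examples, regularize, select variables, or abstain. In particular, let $\widehat\beta^{(S)}$ be the OLS fit on $S$, padded with zeros. Then (1) includes $\sum_i\mu_i\widehat\beta^{(S_i)}$ for any weights $\mu_i=\mu_i(X_{S_i},y)$. Randomized ensembles are covered by conditioning on their randomness.

## 3 ENSEMBLE RISK

For an independent test point $x\sim\mathcal N(0,I_p)$, the prediction error $\mathbb E_x\langle x,\beta'-\beta\rangle^2$ equals $\|\beta'-\beta\|^2$. We therefore define the *optimal ensemble risk*
$$R_m^*=\inf\mathbb E\|\widehat\beta^{\rm ens}-\beta\|^2,$$
where the infimum is over all ensembles (1). The zero predictor has risk $1$.

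**Assumption 3.1 (sparse asymptotics).** As $p\to\infty$, we have $s\to\infty$ and $L:=\log(p/s)\to\infty$. In addition, $m\ge1$ and
$$\frac{n}{2sL}\to\delta\in(0,\infty),\qquad \frac ms\to\alpha\in[0,\infty).$$

Thus $\alpha$ measures the member size relative to the support. Define
$$\delta_*(\alpha)=\frac{\alpha}{\log\frac{\tau^2}{\tau^2-\alpha}}\qquad(0<\alpha\le1),$$
and set $\delta_*(0)=\tau^2$ and $\delta_*(\alpha)=\delta_*(1)$ for $\alpha>1$. This function is continuous, and it is strictly decreasing on $[0,1]$. The next two propositions are proved in the Appendix.

**Proposition 3.2 (upper bound).** *Suppose Assumption 3.1 holds and $\delta>\delta_*(\alpha)$. Then some ensemble with member size $m$ has risk tending to zero, uniformly over the support and signs of $\beta$. If $\alpha>0$, each member can be taken to output a scalar multiple of an OLS fit.*

The construction fixes $\omega$ slightly below $\min(\alpha,1)$ and keeps the subsets $S$ of size about $\omega s$ that pass a test of fit. Let $V_S$ count the other features that correlate strongly with the residual of $S$. The ideal weight for $S$ is $\omega^{|S|}(1-\omega)^{V_S}$. These weights sum to nearly one without any normalization, but they depend on all $p$ columns. However, $V_S$ lies in a short interval with overwhelming probability. Interpolating on that interval gives weights that need only a few more columns at a time.

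**Proposition 3.3 (lower bound).** *Suppose Assumption 3.1 holds and $\delta<\delta_*(\alpha)$. Then $R_m^*\to1$.*

The proof exchanges a true feature with a null feature. This perturbs the other true features, which are exchanged in turn. If the cascade stops early, it contributes little to the correlation between the ensemble and $\beta$. If it reaches a linear number of features, we use the fact that groups of at most $m$ true features are outnumbered by null groups that look the same.

Together, the two propositions give the main result.

**Theorem 3.4 (optimal ensemble risk).** *Under Assumption 3.1,*
$$\lim R_m^*=\begin{cases}1&\text{if }\delta<\delta_*(\alpha),\\0&\text{if }\delta>\delta_*(\alpha).\end{cases}$$

Inverting $\delta_*$ gives the member size required by a given sample size.

**Corollary 3.5 (critical member size).** *Suppose Assumption 3.1 holds with $1/\log(1+\sigma^{-2})<\delta<1+\sigma^2$. Let $\alpha_*\in(0,1)$ be the unique solution of*
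$$\alpha_*=(1+\sigma^2)\bigl(1-e^{-\alpha_*/\delta}\bigr).$$
*Then $R_m^*\to1$ if $\alpha<\alpha_*$, and $R_m^*\to0$ if $\alpha>\alpha_*$.*

## 4 DISCUSSION

### 4.1 Trading Examples for Member Size

The threshold has a simple interpretation. A set of $m$ true features carries $\frac n2\log\frac{\tau^2}{\tau^2-m/s}$ nats of information about $y$. Finding such a set costs about $mL$ nats. Theorem 3.4 says that an ensemble succeeds precisely when the first quantity is the larger. Below that point, even exponentially many members cannot usefully pool their evidence.

For $\sigma^2=0.1$, the tradeoff is as follows.

| $m/s$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| required $n/(2sL)$ | 1.100 | 0.970 | 0.825 | 0.655 | 0.417 |

### 4.2 The Roles of Averaging and Adaptivity

A single OLS fit on $m<s$ features has risk at least $1-m/s$, so combining fits is essential in Proposition 3.2. The construction also inflates its output by $1/\omega$, much like the scaled ensembles of LeJeune et al. (2020).

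The weights must depend on $y$. Otherwise an OLS ensemble has the form $f(X)y$. Since $f(X)X$ has rank at most $n$ and $\mathbb E\beta\beta^\top=I_p/p$, its risk is at least $1-n/p\to1$.

### 4.3 Scope of the Lower Bound

Proposition 3.3 also applies to the following procedures.

- **Nonlinear predictors, such as trees or networks.** Projecting a member's prediction function onto linear functions of the test point preserves the form (1) and cannot increase the risk.
- **Polynomials of degree at most $m$ in $(X,y)$.** Each monomial involves at most $m$ columns. In the setting of Corollary 3.5, nontrivial risk therefore requires degree at least $(\alpha_*-o(1))s$.
- **Members that query at most $m$ columns adaptively.** The event that the queried set equals $S$ is determined by $(X_S,y)$.

It does not apply when the members are combined nonlinearly, for example by dividing by a data-dependent sum of weights.

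## 5 FUTURE DIRECTIONS

### 5.1 Unequal Coefficients and Correlated Features

With coefficients of several magnitudes, we expect intermediate values of $R_m^*$, because large coefficients can be recovered before small ones. With correlated features, the cost of finding a true subset should depend on the covariance. Both cases remain open.

### 5.2 Restricted and Normalized Weights

Our optimal ensemble has exponentially many members, allows signed weights, and uses the value of $s$. It would be useful to know the threshold when $s$ is only approximately known. We also do not know whether normalized weights can succeed below $\delta_*$.

## A USEFUL LEMMAS

All inequalities below hold for sufficiently large $p$. Constants $C,c>0$ depend only on $\sigma,\delta,\alpha$. They never depend on the small parameters $\varepsilon,\varepsilon'$, although $O(\cdot)$ and $o(\cdot)$ may. We often use
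$$\binom pj\le e^{jL}\frac{s^j}{j!}\le e^{jL+s}.\tag{2}$$
Let $\mathrm{RSS}(S)$ denote the residual sum of squares of the OLS fit on $S$. The following lemmas are proved in Section D.

**Lemma A.1.** *Fix $\eta,\varepsilon'>0$. Let $|S|\le s$ and $D\subseteq S\setminus T$ with $|D|\ge\varepsilon's$. Conditionally on $y$ and all columns outside $D$, the event*
$$\frac n2\log\frac{\mathrm{RSS}(S\setminus D)}{\mathrm{RSS}(S)}\ge(1+2\eta)|D|L\tag{3}$$
*has probability at most $e^{-(1+\eta)|D|L}$.*

**Lemma A.2.** *Fix $\varepsilon\in(0,1/2)$. With probability at least $1-e^{-\varepsilon sL}$, for every $D$ with $|D|\le2\varepsilon s$, the Gram matrix of $n^{-1/2}[X_{T\cup D},z]$ is within $C\sqrt\varepsilon$ of the identity in operator norm.*

**Lemma A.3.** *Let $M_0$ be the law of a matrix with $d$ independent Gaussian rows of covariance $\Sigma$, where $(\sigma^2/\tau^2)I\preceq\Sigma\preceq I$. Form $M$ by adding a symmetric matrix $\Delta$ to $\Sigma$ and a matrix $\Xi$ to the mean. If $\|\Delta\|_F\le c$, then*
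$$\|dM/dM_0\|_{L^4(M_0)}\le\exp\bigl(Cd\|\Delta\|_F^2+C\|\Xi\|_F^2\bigr).$$
*The density extends holomorphically to complex $\Xi$ and complex symmetric $\Delta$, with the same bound.*

## B PROOF OF PROPOSITION 3.2 (UPPER BOUND)

Fix $\beta$. No estimate below depends on its support or signs.

Suppose first that $\alpha=0$, so $\delta>\tau^2$. The statistic $u_j=\langle X_j,y\rangle/\|y\|$ is standard Gaussian for $j\notin T$. For $j\in T$, it equals $\operatorname{sign}(\beta_j)\sqrt{2\delta L/\tau^2}\,(1+o(1))$ in probability. Choose $1<a<\delta/\tau^2$ and estimate $\beta_j$ by $s^{-1/2}\operatorname{sign}(u_j)\mathbf 1\{u_j^2>2aL\}$. This ensemble has member size one and makes $o(s)$ errors in expectation, so its risk vanishes.

Now let $\alpha>0$. Choose $0<\omega<\min(\alpha,1)$ with $\delta>\delta_*(\omega)$. Since $\delta_*(\omega)>\tau^2-\omega$, there are $\eta,\lambda\in(0,1)$ with
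$$\frac{\delta}{\delta_*(\omega)}>1+2\eta,\qquad\frac{\lambda^2\delta}{\tau^2-\omega}>1+2\eta.\tag{4}$$
Let $\varepsilon>0$ be a sufficiently small constant, and put $\varepsilon'=\eta\varepsilon/20$.

### B.1 The Ensemble

Write $A=X/\sqrt n$, $\tilde y=\sqrt{s/n}\,y$, and $b^*=\sqrt s\,\beta$. Define
$$F(b)=\tfrac12\|\tilde y-Ab\|^2+\sum_j\rho(b_j),\qquad\rho(t)=\lambda\int_0^{|t|}(1-u)_+\,du.$$
Here $\rho$ is the minimax concave penalty, and $\rho(t)+\lambda t^2/2$ is convex. The penalty, and the use of convexity on sparse subspaces, come from Zhang (2010).

Call $S$ *admissible* if the following hold.

1. We have $\bigl||S|-\omega s\bigr|\le\varepsilon s$ and $A_S^\top A_S\succeq\frac{1+\lambda}2I$.
2. The unique minimizer $b^{(S)}$ of $F$ among vectors supported in $S$ has support exactly $S$. Its residual $r^{(S)}=\tilde y-Ab^{(S)}$ satisfies $\|r^{(S)}\|^2\le\lambda^2n/(2(1+2\eta)L)$.
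3. Inequality (3) holds for every $D\subseteq S$ with $|D|\ge\varepsilon's$.

Admissibility depends only on $(X_S,y)$. Say that $j\notin S$ *violates* $S$ if $|\langle A_j,r^{(S)}\rangle|>\lambda$, and let $V_S$ be the number of violators.

With the constant $C_1$ from (8) below, set $V_0=\lfloor(1-\omega-C_1\varepsilon)s\rfloor$ and $h=\lceil2C_1\varepsilon s\rceil+1$. The polynomial
$$q(V)=(1-\omega)^{V_0}\sum_{i=0}^h(-\omega)^i\binom{V-V_0}{i}$$
equals $(1-\omega)^V$ at all integers in $[V_0,V_0+h]$. Our estimator is
$$\widehat\beta^{\rm ens}=\frac1\omega\sum_{S\text{ admissible}}\omega^{|S|}q(V_S)\,\widehat\beta^{(S)}.\tag{5}$$
Expand $q(V_S)$ in the violation indicators. Each resulting term is a scalar multiple of $\widehat\beta^{(S)}$ and involves at most $(\omega+\varepsilon)s+h\le m$ columns. Condition 1 gives $\|\widehat\beta^{(S)}\|\le C\|y\|/\sqrt n$. Hence (5) has the form (1).

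### B.2 Counting Admissible Sets

A *witness* is a pair $(S,B)$ in which $S$ is admissible and $B$ is a set of at most $s$ violators of $S$. Let $W$ be the number of witnesses.

Fix $G\supseteq T$ and condition on $(X_G,y)$. Consider a pair with $|S\setminus G|=d_1$ and $|B\setminus G|=d_2$. First integrate over the columns in $B\setminus G$, using condition 2 and the Gaussian tail bound. Then apply Lemma A.1 to $S\setminus G$. The pair is a witness with probability at most
$$\exp\bigl(-(1+\eta)L\,[\,d_2+d_1\mathbf 1\{d_1\ge\varepsilon's\}\,]\bigr).\tag{6}$$
By (2), there are at most $3^{|G|}e^{(d_1+d_2)L+2s}$ such pairs. Thus $\mathbb E[W\mid X_G,y]\le e^{O(s)+\varepsilon'sL}$ whenever $|G|\le7s$. Apply this four times, each time including in $G$ the columns of the preceding witnesses. This gives
$$\mathbb EW^4\le e^{O(s)+4\varepsilon'sL}.\tag{7}$$

Let $\mathcal G$ be the event that the conclusion of Lemma A.2 holds and that every admissible $S$ has fewer than $\varepsilon s$ elements outside $T$ and fewer than $\varepsilon s$ violators outside $T$. Summing (6) with $G=T$ gives
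$$\Pr(\mathcal G^c)\le e^{O(s)-\eta\varepsilon sL/2}.$$

### B.3 The Weights Are Probabilities

Work on $\mathcal G$, and let $S$ be admissible. From $F(b^{(S)})\le F(0)$ we get $\|b^{(S)}\|\le C\sqrt s$. Lemma A.2 then gives
$$\|A_{T\setminus S}^\top r^{(S)}-b^*_{T\setminus S}\|^2\le C\varepsilon s.$$
Since $|b_j^*|=1>\lambda$ on $T$, all but $C\varepsilon s$ elements of $T\setminus S$ violate $S$. Consequently,
$$|V_S-(1-\omega)s|\le C_1\varepsilon s,\tag{8}$$
and so $q(V_S)=(1-\omega)^{V_S}$.

Let $U\subseteq[p]$ contain each index independently with probability $\omega$. Say that an admissible $S$ *solves* $U$ if $S\subseteq U$ and $U$ contains no violator of $S$. As in the sampling argument of Clarkson and Shor (1989), this has probability $\omega^{|S|}(1-\omega)^{V_S}$.

At most one set solves $U$. Indeed, suppose both $S$ and $S'$ do. By Lemma A.2, $F$ is strictly convex on vectors supported in $S\cup S'$. Both $b^{(S)}$ and $b^{(S')}$ satisfy its optimality conditions there. They are therefore equal, and so are their supports.

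Let $S(U)$ be the solving set, or the empty set if there is none. We have shown that
$$\widehat\beta^{\rm ens}=\omega^{-1}\,\mathbb E_U\widehat\beta^{(S(U))}\quad\text{on }\mathcal G.\tag{9}$$

### B.4 A Solving Set Exists

In this subsection, $o(\cdot)$ is meant in probability over the data and $U$. Subscripts $U$ denote restriction to $U$, padded with zeros.

Given $U$, the vector $e=\tilde y-Ab_U^*$ is independent of $A_U$, and $\|e\|^2=(\tau^2-\omega+o(1))s$. Given $e$, the variables $c_j=\langle A_j,e\rangle$, $j\in U$, are $\mathcal N(0,\|e\|^2/n)$. Choose $\lambda'<\lambda$ with $\lambda'^2\delta>\tau^2-\omega$. Gaussian tails and Markov's inequality give
$$\sum_{j\in U\cap T}c_j^2+\sum_{j\in U\setminus T}(|c_j|-\lambda')_+^2=o(s).\tag{10}$$

Let $\hat b$ minimize $F$ among vectors supported in $U$ with at most $\varepsilon s$ nonzero entries outside $T$. Put $S=\operatorname{supp}\hat b$ and $v=\hat b-b_U^*$. Convexity of $\rho(t)+\lambda t^2/2$ gives
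$$\rho(\hat b_j)-\rho(b_j^*)\ge\lambda|v_j|\mathbf 1\{j\notin T\}-\lambda v_j^2/2\qquad(j\in U).$$
Combining this with $F(\hat b)\le F(b_U^*)$ and Lemma A.2, we obtain
$$\frac{1-\lambda}4\|v\|^2\le\sum_{j\in U\cap T}|c_jv_j|+\sum_{j\in U\setminus T}(|c_j|-\lambda)_+|v_j|.$$
By (10), $\|v\|^2=o(s)$.

For $j\in S\setminus T$, stationarity gives $|c_j-\langle A_j,Av\rangle|\ge\lambda-|v_j|$. Hence
$$\lambda-\lambda'\le(|c_j|-\lambda')_++|v_j|+|\langle A_j,Av\rangle|.$$
Square this, sum over $S\setminus T$, and use (10) and Lemma A.2. The result is $|S\setminus T|=o(s)$. The constraint on $\hat b$ is therefore slack, so no index in $U$ violates $S$.

It follows that $|S\triangle(T\cap U)|=o(s)$ and $\|\tilde y-A\hat b\|^2=(\tau^2-\omega+o(1))s$. With (4), this proves conditions 1 and 2.

Lemma A.2 holds for every fixed $\varepsilon$, so the Gram matrix of $n^{-1/2}[X_{T\cup S},z]$ is $I+o(1)$. Thus $\mathrm{RSS}(S')=n(\tau^2-|S'|/s+o(1))$ uniformly over $S'\subseteq S$. For $|D|=us$, the left side of (3) is then
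$$sL\Bigl(\delta\log\Bigl(1+\frac{u}{\tau^2-\omega}\Bigr)+o(1)\Bigr)\ge sL\Bigl(\frac{u\delta}{\delta_*(\omega)}+o(1)\Bigr),$$
by concavity on $[0,\omega]$. By (4), condition 3 holds. Therefore $S$ solves $U$ with probability tending to one. The same Gram estimate gives $\|\widehat\beta^{(S)}-\beta_U\|=o(1)$.

### B.5 The Risk

Admissible fits are bounded on $\mathcal G$, and $\beta=\omega^{-1}\mathbb E_U\beta_U$. By (9), Jensen's inequality, and Section B.4,
$$\mathbb E\|\widehat\beta^{\rm ens}-\beta\|^2\mathbf 1_{\mathcal G}\le\omega^{-2}\,\mathbb E\|\widehat\beta^{(S(U))}-\beta_U\|^2\mathbf 1_{\mathcal G}\to0.$$
For every integer $V\ge0$, we have $|q(V)|\le4^s\sum_{i\le s}\binom Vi$. Hence $\|\widehat\beta^{\rm ens}\|\le e^{O(s)}W\|y\|/\sqrt n$. Hölder's inequality and (7) give
$$\mathbb E\|\widehat\beta^{\rm ens}\|^2\mathbf 1_{\mathcal G^c}\le\exp\bigl(O(s)+2\varepsilon'sL-\eta\varepsilon sL/8\bigr)\to0.\qquad\blacksquare$$

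## C PROOF OF PROPOSITION 3.3 (LOWER BOUND)

We make three initial reductions.

- Enlarging $m$ slightly if necessary, we may assume $\alpha>0$.
- By truncation in $L^2$, we may assume that all members are bounded.
- We may assume that the nonzero coefficients are positive. To see this, assign a sign to every index, reveal all the signs, and flip the columns accordingly.

Set
$$\kappa=\tfrac15\bigl(1-\delta/\delta_*(\alpha)\bigr),\qquad N=\bigl\lceil e^{(1-\delta/\tau^2-\kappa)L}\bigr\rceil,\qquad d=n-1.$$
Since $\delta_*\le\tau^2$, we have $N\ge e^{4\kappa L}$. Fix $\varepsilon>0$ sufficiently small, and then $\varepsilon'>0$ sufficiently small relative to $\varepsilon$. Put $J=\lfloor\varepsilon's\rfloor$.

### C.1 Reduction to a Block Model

The *block model* has $K\le s$ blocks, each with $N$ columns in $\mathbb R^d$, and a fixed vector $r\in\mathbb R^d$. We require
$$K=(1-o(1))s,\qquad\|r\|^2=o(s^2L).\tag{11}$$
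A vector of positions $\theta\in[N]^K$ is drawn with probability $N^{-K}\pi(\theta)$, where
$$e^{-Cs\sqrt L}\le\pi(\theta)\le L,\qquad\frac{\pi(\theta')^2}{\pi(\theta)}\le e^{Cj\sqrt L}\quad\text{if }\theta,\theta'\text{ differ in }j\ge1\text{ blocks}.\tag{12}$$
The *planted* columns, at positions $(a,\theta_a)$, have joint law $P$. This is the law of independent standard Gaussian vectors $x_1,\dots,x_K$ conditioned on $\sum_ax_a+\sqrt s\,\sigma z=r$, where $z$ is another standard Gaussian vector. All other columns are independent standard Gaussians.

Put $\Lambda=s\sigma^2+K$. Under $P$, given the columns $x_D$ for a set $D\subseteq[K]$, the remaining columns have
$$\text{common mean }\ \frac{r-\sum_{a\in D}x_a}{\Lambda-|D|}\quad\text{and row covariance }\ I-\frac{\mathbf 1\mathbf 1^\top}{\Lambda-|D|}.\tag{13}$$

Call a function *$m$-local* if it is a finite sum of bounded functions of at most $m$ columns each. We write $\|\cdot\|_*$ for the $L^2$ norm in the block model.

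**Lemma C.1.** *Uniformly over $m$-local functions $g=(g^1,\dots,g^N)$ with values in $\mathbb R^N$,*
$$|\mathbb E\,g^{\theta_1}|\le o(1)\|g\|_*.$$

We first show that this lemma implies the proposition.

Generate $T$ by choosing $s$ disjoint random blocks of size $\lfloor p/s\rfloor$, and then one uniform index in each. Split every column into $u_j=\langle X_j,y\rangle/\|y\|$ and a component orthogonal to $y$. Given $y$ and $T$, the $u_j$ are independent of the orthogonal components. Null $u_j$ are standard Gaussian, with density $\varphi$. With $\bar u=\|y\|/(\sqrt s\,\tau^2)$, the vector $u_T$ has density
$$\frac\tau\sigma\,\psi(Z)\prod_{j\in T}\varphi(u_j-\bar u),\qquad Z=\frac1{\sqrt s}\sum_{j\in T}(u_j-\bar u),\quad\psi(Z)=e^{-Z^2/2\sigma^2}.\tag{14}$$

Now *flag* some of the indices with $|u_j-\bar u|\le L^{1/4}$. Flag such an index always if it is true, and independently with probability $\exp(\bar u(u_j-\bar u-L^{1/4}))$ if it is null. The subprobability density of a flagged null value is
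$$e^{-\bar u^2/2-\bar uL^{1/4}}\,\varphi(u-\bar u)\,\mathbf 1\{|u-\bar u|\le L^{1/4}\}.\tag{15}$$
Call a block *good* if its true index and at least $N-1$ null indices are flagged. Its *list* consists of the true index and $N-1$ uniformly chosen flagged null indices.

In probability, $\bar u^2/2=(\delta/\tau^2+o(1))L$. The mean number of flagged null indices per block is therefore at least $Ne^{\kappa L/2}$. Hence the number $K$ of good blocks is $(1-o(1))s$ in probability.

Reveal the blocks, $y$, all $u_j$, the flags, the lists, the true indices in the other blocks, and all unlisted columns. The density (15) is a constant multiple of $\varphi(u-\bar u)$ on its support. By (14), the positions of the true indices within their lists therefore have posterior probability $N^{-K}\pi(\theta)$, where
$$\pi(\theta)=\psi(Z(\theta))/\bar\psi,\qquad\bar\psi=N^{-K}\sum_\theta\psi(Z(\theta)).$$
The orthogonal components of the listed columns follow the block model. Here $-r$ is the sum of the orthogonal components of the revealed true columns. Since $\mathbb E[\|r\|^2\mid K]\le(s-K)n$, condition (11) holds with probability tending to one.

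To verify (12), compare with the model in which the factor $(\tau/\sigma)\psi$ is deleted from (14). The likelihood ratio of the revealed data is $(\tau/\sigma)\bar\psi$. Thus $\Pr(\bar\psi<1/L)\le\tau/(\sigma L)$. Suppose $\bar\psi\ge1/L$. Then $\pi\le L$, and some $\theta$ has $Z(\theta)^2\le2\sigma^2\log L$. Changing $j$ positions changes $Z$ by at most $2jL^{1/4}/\sqrt s$, which gives the lower bound on $\pi$. The ratio bound follows from $Z^2-2Z'^2\le2(Z-Z')^2$.

Finally, $\sqrt s\,\widehat\beta^{\rm ens}$ restricted to any list is an $m$-local function $g$. By Lemma C.1, its mean squared distance from the indicator vector of the true position is at least
$$\|g\|_*^2-o(1)\|g\|_*+1\ge1-o(1).$$
Summing over the good blocks and dividing by $s$ proves the proposition.

The rest of this section proves Lemma C.1. We construct a dual certificate, in the manner of Sohn and Wein (2025). We also truncate likelihood ratios, as in the conditional second moment method of Reeves et al. (2019).

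### C.2 Marginals of the Planted Law

Let $Q$ denote the standard Gaussian law on any collection of columns. For $A\subseteq[K]$, let $\ell_A$ be the density, relative to $Q$, of the marginal of $P$ on $A$. Define
$$\mathcal E=\bigl\{\ell_A\le(Ne^{-2\kappa L})^{|A|}\ \text{ whenever }\ \varepsilon s<|A|\le m\bigr\}.$$

**Lemma C.2.** *We have $P(\mathcal E^c)\le e^{-c\varepsilon sL}$. For $|A|\le m$, the marginal density $\tilde\ell_A$ of $P(\cdot\mid\mathcal E)$ satisfies $\|\tilde\ell_A\|_{L^2(Q)}^2\le4(Ne^{-2\kappa L})^{|A|}$.*

*Proof.* Put $j=|A|$, $\chi=j/\Lambda$, and $\nu=\min(1,\kappa/\delta)$. The marginal differs from $Q$ only through $j^{-1/2}\sum_{a\in A}x_a$, which has law $\mathcal N(\sqrt j\,r/\Lambda,(1-\chi)I_d)$. A Gaussian integral gives
$$\frac1\nu\log\mathbb E_P\ell_A^\nu=-\frac d2\log(1-\chi)-\frac d{2\nu}\log(1+\nu\chi)+\frac{(1+\nu)j\|r\|^2}{2\Lambda^2(1+\nu\chi)}.$$
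We bound the three terms in turn.

- Since $-\log(1-\chi)/\chi$ is increasing and $j\le\min(m,K)$, the first is at most $(\delta/\delta_*(\alpha)+o(1))jL$.
- Since $\log(1+\nu\chi)\ge\nu\chi(1-\nu/2)$, the second is at most $(-\delta/\tau^2+\kappa/2+o(1))jL$.
- By (11), the third is $o(jL)$.

Their sum is at most $j\log(Ne^{-3\kappa L})$. Markov's inequality and a union bound give $P(\mathcal E^c)\le2^se^{-\nu\kappa\varepsilon sL}$, which proves the first claim.

If $j>\varepsilon s$, then $\tilde\ell_A\le2(Ne^{-2\kappa L})^j$ pointwise, and the second claim follows. If $j\le\varepsilon s$, use $\tilde\ell_A\le2\ell_A$ together with the bound $\|\ell_A\|_{L^2(Q)}^2\le e^{C\varepsilon jL}$ from Lemma A.3. ∎

### C.3 Comparison with the Null Law

Under $Q$, an $m$-local function has an orthogonal Hoeffding decomposition $g=\sum_{|S|\le m}g_S$. Here $S$ ranges over sets of positions. The component $g_S$ depends only on the columns in $S$ and has mean zero in each of them.

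Put $h=\lceil s/\sqrt L\rceil$. Let $\mathcal S$ be the family of sets $S$ with at most $2+|S|/h$ positions in every block. Let $\Pi$ be the orthogonal projection onto the components indexed by $\mathcal S$.

**Lemma C.3.** *Every $m$-local $g$ satisfies $\|\Pi g\|_{L^2(Q)}\le e^{o(sL)}\|g\|_*$.*

*Proof.* It suffices to treat scalar $g$. Unmarked norms in this proof are in $L^2(Q)$.

For $I\subseteq[K]$, define a function $f(I)$ of the columns as follows. Draw $\theta$ uniformly and $x\sim P(\cdot\mid\mathcal E)$. Replace column $(a,\theta_a)$ by $x_a$ for $a\in I$, and by a fresh standard Gaussian for $a\notin I$. Average $g$ over these draws and apply $\Pi$.

In $f(\emptyset)$, each component $g_S$ with $S\in\mathcal S$ is multiplied by the probability that $\theta$ avoids $S$. Since $2+m/h\le N/2$,
$$\|f(\emptyset)\|\ge2^{-s}\|\Pi g\|.\tag{16}$$

Write $f(I)=\sum_{A\subseteq I}\hat f(A)$. For fixed $\theta$, the contribution to $\hat f(A)$ comes from the sets $S$ that meet the positions $\theta$ exactly in $\theta_A$. Each such $g_S$ is integrated against $\tilde\ell_A$, leaving a Hoeffding component on $S\setminus\theta_A$. These components are mutually orthogonal.

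If $|A|>h$ and $S\setminus\theta_A\in\mathcal S$, then $S\in\mathcal S$. Moreover, $\Pr(\theta_A\subseteq S)\le2^mN^{-|A|}$. Jensen's inequality, Cauchy–Schwarz, and Lemma C.2 therefore give
$$\|\hat f(A)\|^2\le4\cdot2^me^{-2\kappa L|A|}\|\Pi g\|^2\qquad(|A|>h).\tag{17}$$
For $|A|>m$, the left side is zero.

The function $f_0(I)=\sum_{A\subseteq I,\,|A|\le h}\hat f(A)$ is a polynomial of degree at most $h$ in the indicators of $I$. Expanding it about $I=[K]$ gives
$$f(\emptyset)=f_0(\emptyset)=\sum_{|A|\le h}\ \sum_{I\subseteq A}(-1)^{|A\setminus I|}f_0([K]\setminus I).$$
Together with (16) and (17), this yields
$$\|\Pi g\|\le6^s\max_{|I|\le h}\|f([K]\setminus I)\|+e^{O(s)-\kappa hL}\|\Pi g\|.$$
The last coefficient tends to zero because $hL\ge s\sqrt L$.

Replacing at most $h$ columns of $P$ by fresh Gaussians changes its covariance by a matrix with $\|\Delta\|_F^2\le Ch/s$. It changes the mean by a matrix with $\|\Xi\|_F^2=o(hL)$. By Lemma A.3, the new law has a density of $L^2(P)$ norm at most $e^{ChL}$. Now use $P(\cdot\mid\mathcal E)\le2P$, Cauchy–Schwarz, and the lower bound in (12):
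$$\|f([K]\setminus I)\|\le2e^{ChL+Cs\sqrt L}\|g\|_*.$$
Since $hL=o(sL)$, the lemma follows. ∎

### C.4 Exchanging Planted and Null Columns

Denote the original planted positions by $\theta'$. In each block $a$, choose a uniform *partner* position $\vartheta_a\ne\theta'_a$. Let $x\sim P$ be the planted columns and $\zeta\sim Q$ the partner columns. We expand $g^{\theta'_1}$ by a pathwise identity that alters only the columns at $\theta'$.

For a vector $w$, let $\nabla_af$ be the change in $f$ when $w$ is added to column $a$, and let $\nabla_B=\prod_{a\in B}\nabla_a$. For $U\subseteq[K]$ and $b\ge1$,
$$f(x+w\mathbf 1_U)=\sum_{\substack{B\subseteq U\\|B|<b}}\nabla_Bf(x)+\sum_{\substack{B\subseteq U\\|B|=b}}\nabla_Bf\bigl(x+w\mathbf 1_{\{a\in U:\,a>\max B\}}\bigr).\tag{18}$$
To see this, expand $\prod_{a\in U}(1+\nabla_a)$ and group the sets of size at least $b$ by their first $b$ elements.

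Start with $D_{-1}=\emptyset$, $B_0=D_0=\{1\}$, and $x^{(0)}=x$. At stage $i$, define
$$w_i=\frac{\sum_{a\in B_i}(\zeta_a-x_a^{(i)})}{\Lambda-|D_i|},\qquad x_a^{(i+1)}=x_a^{(i)}-w_i\quad(a\notin D_i).$$
The columns outside $D_i$ currently equal $x_a^{(i+1)}+w_i$. Apply (18) to them, with $w=w_i$ held fixed and $b=J-|D_i|$. In the term indexed by $B$, put $B_{i+1}=B$ and $D_{i+1}=D_i\cup B$. Then proceed as follows.

- If $|D_{i+1}|=J$, stop and call the term *long*.
- Otherwise, if $|B_{i+1}|\le\varepsilon|D_i|$, stop and call it *short*.
- Otherwise, continue to stage $i+1$.

Each final term is indexed by a *pattern* $e=(B_0,\dots,B_R)$. Write $D=D_R$ and $j=|D|$.

**Counting patterns.** The sizes $|D_i|$ grow by a factor of at least $1+\varepsilon$ before the last stage, so $\sum_{i<R}|D_i|\le2j/\varepsilon$. Label each $a\in B_i$ by $R-i$. These labels determine the pattern, and their sum is $\sum_{i<R}|D_i|$. Hence
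$$\text{at most }C_\varepsilon^{\,j}\text{ patterns share a given }D,\qquad C_\varepsilon=2^{1+2/\varepsilon}.\tag{19}$$

**The form of a term.** The term for $e$ is an alternating sum over $t\in\{0,1\}^{D\setminus\{1\}}$. In each summand, the columns at the positions $\theta'_D$ are
$$x'_1=x_1,\qquad x'_a=x_a^{(i)}+t_aw_{i-1}\quad(a\in B_i,\ i\ge1).$$
We call these columns *decoys*. For $a\notin D$, the column at $\theta'_a$ is
$$\tilde x_a=x_a^{(R+1)}+w_R+w_{R-1}\mathbf 1\{e\text{ is long and }a>\max B_R\}.$$
Put $\tilde x_a=\zeta_a$ for $a\in D$. We will regard $\tilde x$ as the planted columns and the decoys as null columns.

Let $M_{e,t}$ be the law of $(\tilde x,x')$, and define
$$H_e=\sum_t(-1)^{j-1-|t|}\frac{dM_{e,t}}{d(P\otimes Q)}.$$
The variable $t_a$ affects only $x'_a$. Therefore
$$H_e\text{ has mean zero in each decoy }x'_a\text{ with }a\ne1.\tag{20}$$

**Lemma C.4.** *The following bounds hold.*

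(a) *If $e$ is short, then $\|H_e\|_{L^2(P\otimes Q)}^2\le\bigl(4j/(\varepsilon s)\bigr)^{j-1}e^{C\varepsilon jL}$.*

(b) *If $e$ is long, then $\|H_e\|_{L^4(P\otimes Q)}\le e^{CJL}$.*

(c) *Let $e$ be long, and let $A\subseteq[K]\setminus D$ with $|A|\le\varepsilon s$. Under each $M_{e,t}$, the density of $(\tilde x_{D\cup A},x')$ relative to $Q$ has $L^2(Q)$ norm at most $e^{C\varepsilon(J+|A|)L}$.*

*Proof.* Put
$$v_i=\frac{r-\sum_{a\in D_{i-1}}\zeta_a}{\Lambda-|D_{i-1}|}.$$
Condition on $\zeta$ and on $x^{(0)}_{B_0},\dots,x^{(i-1)}_{B_{i-1}}$. Then the columns of $x^{(i)}$ have common mean $v_i$ and row covariance $I-\mathbf 1\mathbf 1^\top/(\Lambda-|D_{i-1}|)$. This follows by induction from (13): conditioning further on $x^{(i)}_{B_i}$ moves the mean to $v_{i+1}+w_i$, and we then subtract $w_i$.

Define $\xi_a=x_a^{(i)}-v_i$ for $a\in B_i$, and $\xi_a=x_a^{(R+1)}-v_{R+1}$ for $a\notin D$. The groups $\zeta,\xi_{B_0},\dots,\xi_{B_R},\xi_{D^c}$ are thus independent centered Gaussians. Each $v_i$ and $w_i$ is a linear combination of $r$ and the columns of $(\zeta_D,\xi_D)$, with the following bounds.

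| | squared norm of the coefficients on $(\zeta_D,\xi_D)$ | size of the coefficient on $r$ |
|---|---|---|
| $v_i$ | $Cj/s^2$ | $C/s$ |
| $w_i$ | $C\lvert B_i\rvert/s^2$ | $Cj/s^2$ |

Use the coordinates
$$Y=\bigl(\tilde x_D,\ x',\ (\tilde x_a-v_{R+1})_{a\notin D}\bigr),$$
where $v_{R+1}$ is viewed as a function of $\tilde x_D$. Under $P\otimes Q$, these three groups are independent. Their row covariances are $I-\mathbf 1\mathbf 1^\top/\Lambda$, $I$, and $I-\mathbf 1\mathbf 1^\top/(\Lambda-j)$, all of which satisfy the hypothesis of Lemma A.3. Only the first group has a nonzero mean, namely $r/\Lambda$.

Under $M_{e,t}$, the array $Y$ equals $(\zeta_D,\xi_D,\xi_{D^c})$ plus corrections. The covariance of this base array differs from the reference covariance by $O(1/s)$ in $O(j^2)$ entries. The correction to a decoy in $B_i$ is $v_i+t_aw_{i-1}$, or just $v_0$ for the first decoy. The correction to a column outside $D$ is $w_R$, plus possibly $w_{R-1}$ when $e$ is long. If $E$ is the coefficient matrix of the random part of these corrections, the total covariance difference satisfies
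$$\|\Delta\|_F\le Cj/s+2\|E\|_F+\|E\|_F^2.$$

For (a), allow complex $t$ with $|t_a|\le\varrho:=\sqrt{\varepsilon s/j}$. We have $\varrho\ge2$ because $j\le J$. Since $|B_R|\le\varepsilon j$, the table gives
$$\|E\|_F^2\le\frac{Cj^2\varrho^2}{s^2}+\frac{C|B_R|}s\le\frac{C\varepsilon j}s,\qquad\|\Xi\|_F^2\le\frac{Cj\|r\|^2}{s^2}=o(jL).$$
By Lemma A.3, the density has norm at most $e^{C\varepsilon jL}$ throughout this polydisc. Now $H_e$ is the integral over $[0,1]^{j-1}$ of the mixed derivative of that density in all the $t_a$. Cauchy's formula on circles of radius $\varrho/2$ gives $\|H_e\|_2\le(2/\varrho)^{j-1}e^{C\varepsilon jL}$. This proves (a).

For (b), we have $t_a\in\{0,1\}$, $\|E\|_F^2\le CJ/s$, and $\|\Xi\|_F^2=o(JL)$. Apply Lemma A.3 and sum over $t$.

For (c), the array $(\tilde x_D,x',\tilde x_A)$ equals $(\zeta_D,\xi_D,\xi_A)$ plus corrections. Each correction is a sum of at most three of the vectors $v_i,w_i$. Relative to $Q$, we therefore have $\|\Delta\|_F\le C(J+|A|)/s$ and $\|\Xi\|_F^2=o((J+|A|)L)$. Since $J+|A|\le2\varepsilon s$, Lemma A.3 gives the claim. ∎

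### C.5 Proof of Lemma C.1

In the term for $e$, change variables to the new planted positions $\theta=(\vartheta_D,\theta'_{D^c})$ and the decoy positions $l=\theta'_D$. Let $\theta^l$ be $\theta$ with its entries in $D$ replaced by $l$. The expansion becomes
$$\mathbb E\,g^{\theta_1}=\sum_e\mathbb E\langle g,U_e\rangle,\qquad U_e=\frac1{(N-1)^j}\sum_{l:\ l_a\ne\theta_a\ \forall a\in D}\frac{\pi(\theta^l)}{\pi(\theta)}\,H_e(X_\theta,X_l)\,\mathbf e_{l_1}.$$
Here $X_\theta$ and $X_l$ are the columns at the indicated positions, and $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis.

Given $\theta$ and $X_\theta$, summands with different $(D,l)$ are orthogonal. Indeed, either their values of $l_1$ differ, or some null column occurs in only one of them and (20) applies. By (12),
$$\|U_e\|_*^2\le(N-1)^{-j}e^{Cj\sqrt L}\|H_e\|_2^2.\tag{21}$$
The same bound holds after multiplying both $U_e$ and $H_e$ by the indicator of an event that depends only on the planted columns.

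**Short patterns.** Orthogonality across $D$, together with (19), (21), and Lemma C.4(a), gives
$$\Bigl\|\sum_{e\text{ short}}U_e\Bigr\|_*^2\le\sum_{j\ge1}\frac{s^{j-1}}{(j-1)!}\,C_\varepsilon^{2j}\Bigl(\frac{4j}{\varepsilon s}\Bigr)^{j-1}\frac{e^{Cj\sqrt L+C\varepsilon jL}}{(N-1)^j}\le\sum_{j\ge1}e^{-\kappa jL}.$$
We used $j^{j-1}/(j-1)!\le e^j$, $N\ge e^{4\kappa L}$, and $C\varepsilon\le\kappa$. Short patterns therefore contribute $o(1)\|g\|_*$ in total.

By (19), there are $e^{O(s)}$ long patterns. It suffices to bound each by $e^{-cJL}\|g\|_*$, since $JL/s\to\infty$. We split according to whether $X_\theta\in\mathcal E$.

**Long patterns outside $\mathcal E$.** By (21), Lemma C.4(b), and Lemma C.2,
$$\|U_e\mathbf 1_{\mathcal E^c}\|_*\le e^{CJL}P(\mathcal E^c)^{1/4}\le e^{-JL},$$
because $\varepsilon'$ is small relative to $\varepsilon$.

**Long patterns on $\mathcal E$.** Put $G=H_e\,\ell_{[K]}\mathbf 1_{\mathcal E}$. This is a $Q$-integrable function of $K$ planted arguments and $J$ decoy arguments. For a set $W$ of arguments, let $G^W$ be its conditional expectation under $Q$ given those arguments. Let $S(W)$ be the set of positions that they occupy.

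Returning to the variables $(\theta',\vartheta)$, the Hoeffding decomposition of $g$ gives
$$\mathbb E\langle g,U_e\rangle\mathbf 1_{\mathcal E}=\sum_{|W|\le m}\mathbb E_{\theta',\vartheta}\bigl\langle g^{\theta'_1}_{S(W)},\,G^W\bigr\rangle_{L^2(Q)}.\tag{22}$$
By (20), $G^W=0$ unless $W$ contains the $J-1$ decoys other than the first. For the remaining $W$, we claim that
$$\|G^W\|_{L^2(Q)}^2\le(Ne^{-\kappa L})^{|W|}.\tag{23}$$

Let $A$ be the set of planted arguments in $W$. Suppose first that $|A|\le\varepsilon s$. Bound $|G|$ by the sum over $t$ of the densities $dM_{e,t}/dQ$, and apply Lemma C.4(c) to $A\setminus D$. Since $J+|A\setminus D|\le|W|+1$, this gives $\|G^W\|^2\le4^Je^{C\varepsilon|W|L}$, which implies (23).

Suppose instead that $|A|>\varepsilon s$. We have $G^W=\ell_A\,\mathbb E_{P\otimes Q}[H_e\mathbf 1_{\mathcal E}\mid W]$, and this vanishes unless $\ell_A\le(Ne^{-2\kappa L})^{|A|}$. By Jensen's inequality and Lemma C.4(b),
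$$\|G^W\|^2\le(Ne^{-2\kappa L})^{|A|}e^{CJL}.$$
Since $CJ\le\kappa\varepsilon s$, this also implies (23).

Each set $S(W)$ has at most two positions per block, so it belongs to $\mathcal S$. If $\theta'$ were uniform, $S(W)$ would take any given value with probability at most $(2/N)^{|W|}$. Since $\pi\le L$,
$$\mathbb E_{\theta',\vartheta}\bigl\|g^{\theta'_1}_{S(W)}\bigr\|_{L^2(Q)}\le L\,(2/N)^{|W|/2}\|\Pi g\|_{L^2(Q)}.$$
Combining this with (23) and Lemma C.3, the absolute value of (22) is at most
$$4^sL\,(2e^{-\kappa L})^{(J-1)/2}e^{o(sL)}\|g\|_*\le e^{-cJL}\|g\|_*.$$
This proves Lemma C.1, and with it Proposition 3.3. $\blacksquare$

## D PROOFS OF LEMMAS A.1, A.2, AND A.3

**Proof of Lemma A.1.** By rotational invariance, $\mathrm{RSS}(S)/\mathrm{RSS}(S\setminus D)$ has the $\mathrm{Beta}(a,b)$ law, with $a=(n-|S|)/2$ and $b=|D|/2\ge1$. Its distribution function at $u$ is at most
$$\frac{\Gamma(a+b)}{\Gamma(a+1)\Gamma(b)}u^a\le(Cn/|D|)^{|D|/2}u^a.$$
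Take $u=\exp(-2(1+2\eta)|D|L/n)$. The prefactor is $e^{O(|D|\log L)}$, and $2a/n\to1$. The bound follows. ∎

**Proof of Lemma A.2.** For an $n\times j$ standard Gaussian matrix with $j\le n$, all singular values lie within $\sqrt j+t\sqrt n$ of $\sqrt n$, with probability at least $1-2e^{-nt^2/2}$ (Davidson and Szarek, 2001). Here $j\le2s+1=o(n)$. Take $t^2=4\varepsilon/\delta$, and apply a union bound over the sets $D$ of size $\lfloor2\varepsilon s\rfloor$. By (2), there are at most $e^{2\varepsilon sL+s}$ of them. ∎

**Proof of Lemma A.3.** After centering and whitening, we may assume that $M_0$ is standard Gaussian. This changes the norms of $\Delta$ and $\Xi$ by bounded factors. Put $B=I-(I+\Delta)^{-1}$. For a row with mean shift $b$, the log density ratio at $x$ is
$$-\tfrac12\log\det(I+\Delta)+\tfrac12x^\top Bx+b^\top(I-B)x-\tfrac12b^\top(I-B)b.$$
This expression is holomorphic for small $\Delta$. It equals
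$$\tfrac12(x^\top Bx-\operatorname{tr}B)+b^\top(I-B)x+O(\|\Delta\|_F^2+\|b\|^2).$$
Multiply its real part by four, diagonalize $\operatorname{Re}B$, and integrate the exponential against the standard Gaussian law. The result is at most $\exp(C\|\Delta\|_F^2+C\|b\|^2)$. Taking the product over the $d$ rows completes the proof. ∎
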